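# A short convergence proof for the reduced Newton method in TGV-regularized data assimilation for Burgers' equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of De los Reyes and Loayza: every accumulation point of their reduced primal–dual Newton method for TGV-regularized data assimilation is stationary. The state is treated as a finite recursion, and the Newton matrix is controlled by one scalar inequality and the background term. No energy estimate, Gronwall lemma or general theorem on descent methods is needed. The argument also covers partial observations, and a brief addition shows that the whole sequence converges to a strict local minimizer. The paper closes with two examples on the role of the hypotheses.

## 1. Introduction

Variational data assimilation estimates the initial state of an evolution equation by balancing observations against a background guess. Quadratic penalties smear sharp fronts, which has led to the use of total variation [4] and of other sparsity-promoting terms [11]. De los Reyes and Loayza [7] applied the total generalized variation (TGV) of [3] to the inviscid Burgers equation. With the absolute value replaced by a Huber function $H_\gamma$, their problem is to minimize

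$$
\begin{aligned}
J_\gamma(\mathbf y,u,w)={}&\tfrac12(\mathcal H\mathbf y-\mathbf z)^TR^{-1}(\mathcal H\mathbf y-\mathbf z)+\tfrac12(u-u^b)^TB^{-1}(u-u^b)+\tfrac\mu2\|w\|^2\\
&+\alpha\sum_{i=1}^{n-1}H_\gamma(D_iu-w_i)+\beta\sum_{i=1}^{n-1}H_\gamma(E_iw),
\end{aligned}\tag{1}
$$

where $w\in\mathbb R^{n-1}$ and $\mathbf y$ solves the discretized equation with initial value $u\in\mathbb R^n$. Here $\mathcal H$ is the observation matrix, $B$ and $R$ are symmetric positive definite, $D_i$ and $E_i$ are rows of difference matrices, and $\alpha,\beta,\mu>0$.

The main result of [7], reached at the end of its Section 5.3, is that every accumulation point of a globalized Newton-type method for (1) is stationary. It is developed through seven lemmas, five propositions and a continuity theorem, and concluded by an external theorem on descent methods. We know of no independent proof. All our references to [7] concern the April 2018 preprint; we have not consulted the journal version.

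In this paper we prove the result with two short lemmas and one Taylor expansion. Three observations make this possible.

1. The state is a rational function of $u$. Continuity on a compact set therefore replaces all a priori estimates for the state and the adjoint.
2. The regularizer adds rank-one terms to the Newton matrix, with coefficients between $0$ and a fixed constant whatever the dual variables are.
3. The background term absorbs the curvature of the state equation, so the Lagrangian need not be convex in the state.

The other ingredients are known. The primal–dual linearization comes from [6] and the projection of the dual variables from [9]. The nonnegativity of the resulting coefficients is shown in [7, Proposition 3]. Absorbing a small residual is a familiar device in nonlinear least squares [8, Chapter 10]. The step-length estimate is the classical one for Armijo's rule [1, 10]. Cartis, Kaouri, Lawless and Nichols [5] analyze that rule for the Gauss–Newton method in 4D-Var, where the background term also supplies definiteness. Everything we use from these sources is proved below.

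Sections 2 and 3 describe the discrete equation and the cost. Section 4 contains the method and the convergence proof. Section 5, which the proof does not use, compares the statement with that of [7].

Norms are Euclidean or spectral, and $\preceq$ is the usual order on symmetric matrices.

## 2. The discrete setting

### 2.1. The discretized Burgers equation

Let $U$ be the forward difference matrix, $(Uv)_i=(v_{i+1}-v_i)/h$ with $v_{n+1}=0$. With forcing terms $g^j$, the semi-implicit scheme for $\mathbf y=(y^1,\dots,y^{N_t})$ is $e(\mathbf y,u)=0$, where

$$
e^1=\frac{y^1-u}{\Delta t},\qquad e^{j+1}=\frac{y^{j+1}-y^j}{\Delta t}+\operatorname{diag}(y^j)Uy^{j+1}-g^{j+1}\quad(1\le j<N_t).
$$

Equivalently,

$$
y^1=u,\qquad A(y^j)\,y^{j+1}=y^j+\Delta t\,g^{j+1},\qquad A(v):=I+\Delta t\operatorname{diag}(v)U. \tag{2}
$$

Let $\mathcal O$ be the set of $u$ for which all the matrices $A(y^j)$ met in (2) are invertible, and let $\mathbf y(u)$ be the corresponding state. For $c>0$, let $\mathcal C_c$ be the set of $u\in\mathcal O$ for which all diagonal entries of these matrices are at least $c$. We write $\Xi=e_{\mathbf y}$ and $\Upsilon=e_u=-\frac1{\Delta t}(I,0,\dots,0)^T$.

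**Lemma 1.**

(a) *The set $\mathcal O$ is open. On it, $\mathbf y(u)$ is smooth, $\Xi$ is invertible, and $Y:=\mathbf y'(u)=-\Xi^{-1}\Upsilon$.*

(b) *Each $\mathcal C_c$ is closed in $\mathbb R^n$. If a solution of (2) satisfies the sign condition $Uy^j\ge0$ for all $j$, then $u\in\mathcal C_1$.*

*Proof.* (a) Matrix inversion is smooth on the open set of invertible matrices, so openness and smoothness follow by induction on $j$. The matrix $\Xi$ is block lower triangular with diagonal blocks $I/\Delta t$ and $A(y^j)/\Delta t$, hence invertible. Differentiating $e(\mathbf y(u),u)=0$ gives $Y$.

(b) The matrices $A(v)$ are triangular. A limit of such matrices with diagonal entries at least $c$ has the same property and is invertible. We may thus pass to the limit in (2) one step at a time, which proves closedness. Finally, $Uv\ge0$ means $v_1\le\dots\le v_n\le0$, so $A(v)_{ii}=1-\Delta t\,v_i/h\ge1$. ∎

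The lemma also holds for backward differences with $v_0=0$. In that case $Uv\ge0$ gives $v\ge0$ and $A(v)_{ii}=1+\Delta t\,v_i/h\ge1$.

### 2.2. The adjoint state

For $u\in\mathcal O$, define the residual and the adjoint state by

$$
\mathbf r=\mathcal H^TR^{-1}(\mathcal H\mathbf y(u)-\mathbf z),\qquad \Xi^T\mathbf p=\mathbf r .
$$

As a function of $u$, the first term of (1) has gradient $Y^T\mathbf r=-\Upsilon^T\mathbf p=p^1/\Delta t$.

The Hessian of the Lagrangian $J_\gamma-\mathbf p^Te$ with respect to $\mathbf y$ is $\Psi=\mathcal H^TR^{-1}\mathcal H-\mathbb K$, where the symmetric matrix $\mathbb K$ is given by

$$
\mathbf v^T\mathbb K\mathbf v=2\sum_{j<N_t}(p^{j+1})^T\operatorname{diag}(v^j)Uv^{j+1}.
$$

Since $\sum_j\|v^j\|\|v^{j+1}\|\le\|\mathbf v\|^2$, we have

$$
\|\mathbb K\|\le2\|U\|\,\|\mathbf p\|. \tag{3}
$$

## 3. The regularized problem

Let $\gamma>1/2$ and $\theta=1-\gamma|t|+\frac1{2\gamma}$. The Huber function of [7] satisfies $H_\gamma(0)=0$ and has the following derivatives.

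| Region | $H_\gamma'(t)$ | $H_\gamma''(t)$ |
|---|---|---|
| $\mathcal B$: $\theta\ge1/\gamma$ | $\gamma t$ | $\gamma$ |
| $\mathcal I$: $0<\theta<1/\gamma$ | $(1-\frac\gamma2\theta^2)\operatorname{sgn}t$ | $\gamma^2\theta$ |
| $\mathcal A$: $\theta\le0$ | $\operatorname{sgn}t$ | $0$ |

Thus $H_\gamma$ is nonnegative and of class $C^2$, with $H_\gamma'(0)=0$ and $0\le H_\gamma''\le\gamma$.

Put $x=(u,w)$. List the linear forms $D_iu-w_i$ and $E_iw$ as $a_\ell^Tx$, with weights $\omega_\ell=\alpha$ and $\omega_\ell=\beta$ respectively. The reduced cost is

$$
f(x)=J_\gamma(\mathbf y(u),u,w)=\varphi(x)+\sum_\ell\omega_\ell H_\gamma(a_\ell^Tx),
$$

where $\varphi$ collects the first three terms of (1). It is nonnegative and, by Lemma 1, of class $C^2$ on $\mathcal O\times\mathbb R^{n-1}$. We set $f=+\infty$ elsewhere. Its gradient is

$$
\nabla f(x)=\begin{pmatrix}p^1/\Delta t+B^{-1}(u-u^b)+\alpha D^TH_\gamma'(Du-w)\\ \mu w-\alpha H_\gamma'(Du-w)+\beta E^TH_\gamma'(Ew)\end{pmatrix}.
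$$

A point is *stationary* if $\nabla f(x)=0$. Together with the state and adjoint equations, this is the optimality system of the regularized problem.

## 4. The reduced primal–dual Newton method

### 4.1. The method and its matrix

The method attaches a dual variable $q_\ell$ to each form $a_\ell^Tx$. With $\hat q=q/\max\{1,|q|\}$, it replaces $H_\gamma''(t)$ by

$$
Q(t,q)=H_\gamma''(t)+\begin{cases}0,&t\in\mathcal B,\\[2pt] \dfrac{H_\gamma'(t)}{t}\,(1-\hat q\operatorname{sgn}t),&t\notin\mathcal B.\end{cases}
$$

Inserting the table of Section 3 gives the three cases that define the diagonal matrices $Q_1$ and $Q_2$ of [7], with $t=D_iu-w_i$ and $t=E_iw$ respectively. The reduced Newton matrix of [7, Section 5.1] is

$$
\Pi(x,q)=\begin{pmatrix}B^{-1}+Y^T\Psi Y+\alpha D^TQ_1D&-\alpha D^TQ_1\\-\alpha Q_1D&\mu I+\alpha Q_1+\beta E^TQ_2E\end{pmatrix}.
$$

In our notation it takes the visibly symmetric form

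$$
\Pi(x,q)=G(u)+\sum_\ell\omega_\ell\,Q(a_\ell^Tx,q_\ell)\,a_\ell a_\ell^T,\qquad G(u)=\begin{pmatrix}B^{-1}+Y^T\Psi Y&0\\0&\mu I\end{pmatrix}. \tag{4}
$$

**Algorithm 1.** Fix $0<c_1<1$ and $0<\tau_1\le\tau_2<1$. Given $x_0$ and $q^0$, repeat the following for $k=0,1,\dots$

1. Compute the state and the adjoint state at $u_k$.
2. Solve $\Pi(x_k,q^k)\,d_k=-\nabla f(x_k)$.
3. Start from $s=1$. While the Armijo condition
$$
f(x_k+sd_k)\le f(x_k)+c_1s\,\nabla f(x_k)^Td_k \tag{5}
$$
fails, replace $s$ by a number in $[\tau_1s,\tau_2s]$. Call the accepted value $s_k$.
4. Set $x_{k+1}=x_k+s_kd_k$. Update the dual variables by their Newton increment, or by any other rule.

Step 3 includes the polynomial backtracking of Dennis and Schnabel [8, Section 6.3] adopted in [7]. For $c_1<1/2$, its safeguards allow $\tau_1=1/10$ and $\tau_2=\max\{\frac23,\frac1{2(1-c_1)}\}$.

Fix a set $\mathcal C\subset\mathcal O$ that is closed in $\mathbb R^n$ and contains $u_0$, and a number $F\ge f(x_0)$. Put

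$$
\nu=\lambda_{\min}(B^{-1})>0,\qquad \sigma=\lambda_{\min}(\mathcal H^TR^{-1}\mathcal H)\ge0 .
$$

The set

$$
N=\{(u,w):\ u\in\mathcal C,\ \ \nu\|u-u^b\|^2+\mu\|w\|^2\le2F\}
$$

is compact and contains every $x$ with $u\in\mathcal C$ and $f(x)\le F$. By Lemma 1 we may define

$$
\rho=\max_N\|\Xi^{-1}\|,\qquad \varepsilon=\frac1{2\rho\|U\|}\Big(\sigma+\frac{\nu\,\Delta t^2}{2\rho^2}\Big)>0 .
$$

**Definition 1.** A point $x=(u,w)$ is *admissible* if

- **(A1)** $u\in\mathcal C$;
- **(A2)** $\|\mathbf r\|\le\varepsilon$, or $\Psi\succeq0$.

Both conditions follow from the hypotheses of [7]. The sign condition of [7, Lemmas 1 and 4] gives (A1) with $\mathcal C=\mathcal C_1$, by Lemma 1(b). In [7, Lemma 5] the residual is taken so small that $\Psi$ is positive definite, which gives (A2).

**Lemma 2.** *Let $m=\min\{\nu/2,\mu\}$. There is a constant $M$ such that, for every admissible $x\in N$ and every $q$,*

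$$
mI\preceq G(u)\preceq\Pi(x,q)\preceq MI .
$$

*Proof.* By (3), $\Psi\succeq(\sigma-2\rho\|U\|\|\mathbf r\|)I$. Either alternative in (A2) therefore gives $\Psi\succeq-\frac{\nu\Delta t^2}{2\rho^2}I$. Since $\|Y\|\le\rho/\Delta t$, we obtain $Y^T\Psi Y\succeq-\frac\nu2I$, and so $G\succeq mI$.

The quotient $H_\gamma'(t)/t$ is the mean of $H_\gamma''$ between $0$ and $t$, so it lies in $[0,\gamma]$. As $|\hat q|\le1$, it follows that $0\le Q\le3\gamma$. Now (4) gives the other two inequalities, with $M=\max_N\|G\|+3\gamma\sum_\ell\omega_\ell\|a_\ell\|^2$. ∎

### 4.2. Convergence analysis

**Theorem 1.** *Suppose that each iterate produced by Algorithm 1 is admissible. Then every Newton system has a unique solution, every line search terminates, the sequence $(x_k)$ is bounded, and*

$$
\sum_{k\ge0}\|\nabla f(x_k)\|^2<\infty .
$$

*In particular $\nabla f(x_k)\to0$, and every accumulation point of $(x_k)$ is stationary.*

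*Proof.* Choose $0<\delta\le2(1-c_1)$ so small that the compact set $N_\delta=\{x:\operatorname{dist}(x,N)\le\delta\}$ lies in $\mathcal O\times\mathbb R^{n-1}$. Let $L>0$ bound both $\|\nabla f\|$ and $\|\nabla^2f\|$ on $N_\delta$.

Assume $f(x_k)\le F$, as is the case for $k=0$. Then $x_k\in N$, and Lemma 2 applies to $\Pi_k=\Pi(x_k,q^k)$. Hence $d_k$ is uniquely defined and $\|d_k\|\le L/m$. Moreover, the number

$$
\kappa_k:=-\nabla f(x_k)^Td_k=d_k^T\Pi_kd_k=\nabla f(x_k)^T\Pi_k^{-1}\nabla f(x_k)
$$

is at least $m\|d_k\|^2$ and at least $\|\nabla f(x_k)\|^2/M$.

For $0<s\le\delta m/L$, the segment from $x_k$ to $x_k+sd_k$ lies in $N_\delta$. Taylor's formula gives

$$
f(x_k+sd_k)-f(x_k)\le-s\kappa_k+\tfrac L2s^2\|d_k\|^2\le-\big(1-\tfrac\delta2\big)s\kappa_k\le-c_1s\kappa_k .
$$

Every such $s$ thus satisfies (5), so the line search terminates. Every rejected step exceeds $\delta m/L$, so $s_k\ge\underline s:=\min\{1,\tau_1\delta m/L\}$. Consequently,

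$$
f(x_k)-f(x_{k+1})\ge\frac{c_1\underline s}{M}\,\|\nabla f(x_k)\|^2. \tag{6}
$$

In particular $f(x_{k+1})\le F$, and by induction all of this holds for every $k$.

Summing (6) and using $f\ge0$ gives $\sum_k\|\nabla f(x_k)\|^2\le Mf(x_0)/(c_1\underline s)$. The iterates lie in the compact set $N$, where $\nabla f$ is continuous, so $\nabla f$ vanishes at every accumulation point. ∎

This completes the proof of the result of [7]. The standard capture argument [2, Section 1.2] strengthens the conclusion.

**Corollary 1.** *Under the same hypothesis, $(x_k)$ converges to a strict local minimizer of $f$.*

*Proof.* We first check that $\nabla^2\varphi=G$. Freeze $\mathbf p$ at its value at a given point, subtract $\mathbf p^Te(\mathbf y(u),u)=0$ from $\varphi$, and differentiate twice at that point. The term containing $\mathbf y''$ has the factor $\mathbf r-\Xi^T\mathbf p=0$. Since $e_u$ is constant, what remains is $G$.

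Hence $\nabla^2f(x_k)\succeq mI$, and by continuity the same holds at an accumulation point $\bar x$. As $\nabla f(\bar x)=0$, there is $\eta>0$ such that

$$
f(x)\ge f(\bar x)+\tfrac m4\|x-\bar x\|^2\qquad\text{for }\|x-\bar x\|\le2\eta. \tag{7}
$$

We have $f(x_k)\downarrow f(\bar x)$ and $\|x_{k+1}-x_k\|\le\|\nabla f(x_k)\|/m\to0$. For large $k$, an iterate within $2\eta$ of $\bar x$ is therefore within $\eta$ by (7), and its successor is again within $2\eta$. So the sequence eventually stays in this ball, and (7) gives $x_k\to\bar x$. ∎

## 5. Scope of the result and examples

### 5.1. Comparison with the original statement

**Remark 1 (hypotheses).** The time-step restriction of [7, Lemma 4] is not needed. The proof of [7, Lemma 5] requires $\sigma>0$, that is, an injective observation matrix. This fails in the first experiment of [7], which has 25 observations of 7500 state values. Our threshold $\varepsilon$ is positive also when $\sigma=0$.

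Admissibility can sometimes be checked at the starting point alone. Let $\mathcal C\subset\mathcal O$ be a closed ball of radius $\delta_0$ about $u^b$, and let $F=\nu\delta_0^2/2$. Then $\varepsilon$ does not depend on $\mathbf z$ or $x_0$. Since $f(x_k)$ is nonincreasing and $\|\mathbf r\|^2\le2\|\mathcal H^TR^{-1}\mathcal H\|f(x)$, all iterates are admissible provided that

$$
f(x_0)\le F\qquad\text{and}\qquad2\|\mathcal H^TR^{-1}\mathcal H\|\,f(x_0)\le\varepsilon^2 .
$$

**Remark 2 (printed formulas).** The method is defined in [7] through the derivatives of $e$ and of the Lagrangian, and these are what we use. The explicit formula for $e_{\mathbf y}$ printed there places $\operatorname{diag}(Uy^{j+1})$ in block $(j+1,j+1)$, whereas differentiation places it in block $(j+1,j)$. The adjoint equation must use the exact transposed Jacobian in order to produce $\nabla f$. We have also written (5) with the usual sign, which is the one used in the proof of [7, Proposition 5].

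Inside $\Pi$, the printed versions of $\Xi$ and $\mathbb K$ may be kept. Take for $\mathcal C$ the closed subset of $\mathcal C_1$ on which the sign condition holds. There the printed $\Xi$ is block triangular, and its diagonal blocks are triangular with positive diagonal, so it is invertible. The printed $\mathbb K$ is diagonal and satisfies (3). If $\rho$ bounds the inverses of both versions of $\Xi$, then Lemma 2 and Theorem 1 hold with the same proofs.

**Remark 3 (the nonsmooth problem).** The two theorems of [7] on the nonsmooth problem play no part in the convergence proof, but they also follow quickly on $\mathcal O$. Put $\psi(x)=\sum_\ell\omega_\ell|a_\ell^Tx|$ and $f_\infty=\varphi+\psi$.

If $\bar x\in\mathcal O\times\mathbb R^{n-1}$ minimizes $f_\infty$ locally, then for any $x$ and small $s>0$ the convexity of $\psi$ gives

$$
0\le\varphi(\bar x+s(x-\bar x))-\varphi(\bar x)+s\big(\psi(x)-\psi(\bar x)\big).
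$$

Dividing by $s$ and letting $s\downarrow0$ yields the variational inequality of [7, Theorem 1].

Next, the table in Section 3 gives $0\le|t|-H_\gamma(t)\le2/\gamma$. Global minimizers $x_\gamma$ of $f$ therefore satisfy $f_\infty(x_\gamma)\le\inf f_\infty+\frac2\gamma\sum_\ell\omega_\ell$. If they satisfy (A1), they lie in a compact subset of $\mathcal O\times\mathbb R^{n-1}$. As $\gamma\to\infty$, a subsequence then converges, together with its states, to some global minimizer of $f_\infty$. This is the conclusion reached in the proof of [7, Theorem 2].

### 5.2. Two examples

The method can break down if either condition of Definition 1 is simply omitted. In both examples the forcing vanishes, $U$ is the forward difference matrix, $\lambda=\Delta t/h$, and $\chi_i$ is the $i$-th unit vector of $\mathbb R^n$.

**Example 1 (the state may not exist).** Let $N_t\ge4$ and $u=b_1\chi_i$. Then (2) gives $y^j=b_j\chi_i$ with $(1-\lambda b_j)b_{j+1}=b_j$. For $b_1=1/(3\lambda)$ we find $b_2=1/(2\lambda)$ and $b_3=1/\lambda$, and the next step has no solution.

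Here $\Delta t\|U\|\|u\|\le2/3$, so the time-step restriction of [7] holds and cannot replace (A1). The example also contradicts the bound $\|y^j\|\le\|u\|$ of [7, Lemma 3], which our proof does not use.

**Example 2 (the Newton step may not exist).** Let $N_t=2$, $\mathcal H=R=I$, $u^b=0$, $x_0=0$ and $\mathbf z=(0,\zeta\chi_n)$. The state at $x_0$ is zero, so the sign condition and the time-step restriction both hold.

Up to a constant, $\zeta$ enters $f$ only through the term $-\zeta y^2_n=-\zeta u_n/(1-\lambda u_n)$. At $x_0$ we have $Q=H_\gamma''$, so $\Pi=\nabla^2f(x_0)$. With $\chi=(\chi_n,0)$, this gives

$$
\nabla f(x_0)=-\zeta\chi,\qquad\Pi=P-2\lambda\zeta\,\chi\chi^T,
$$

where $P$ is the positive definite matrix obtained for $\zeta=0$.

Put $v=P^{-1}\chi$ and choose $\zeta=1/(2\lambda\chi^Tv)$. Then $\Pi v=0$, while $v^T\nabla f(x_0)\ne0$. Since $\Pi$ is symmetric, the Newton system has no solution. A hypothesis such as (A2) is therefore needed in any version of the theorem.
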